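# Satisfiability of Quantitative Alternating-time Temporal Logic over One-counter Game Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics QATL and QATL\* extend ATL and ATL\* with threshold and modulo constraints on a counter. The complexity of checking them on a given one-counter game model is known. We ask whether a given formula has such a model at all. Models are turn-based and deadlock-free, and their finite control graph has no zero test, although formulas and strategies can inspect the counter.

For weights in $\{-1,0,1\}$ and initial counter value 0, we show that satisfiability is decidable. It is ExpSpace-complete for QATL, 2ExpSpace-complete for QATL\* with one player, and 3ExpSpace-complete for QATL\* with two or more players. The lower bounds use the constraint $r=0$ and constraints modulo 3. If models may have arbitrary integer weights, the upper bounds drop to ExpTime, 2ExpTime and 3ExpTime.

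With unit weights the problem stays decidable if one state must satisfy the formula for infinitely many initial counter values. If it must do so for all initial values, the problem is undecidable for both kinds of weights, already for QATL with one player.

## 1 Introduction

The logics ATL and ATL\* [AHK02] describe what coalitions of players can enforce. Their quantitative versions QATL and QATL\* [BG13] can also refer to accumulated payoffs. Vester [Ves14] interpreted them in one-counter game models (OCGMs), which are finite turn-based game graphs whose transitions add $-1$, $0$ or $1$ to a non-negative counter $r$. He proved that model-checking is PSpace-complete for QATL and 2ExpSpace-complete for QATL\*. We study the question that arises before a system has been built: is there any OCGM that meets the specification?

This differs from ordinary satisfiability because the formula sees more than the model does. Consider a specification for a vending machine with balance $r$. Write $\mathbf E$ and $\mathbf A$ for "on some play" and "on all plays". In an OCGM, the formula
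$$\mathit{can}_w=\bigwedge_{k<3}\big(r\equiv_3 k\to \mathbf{EX}\,(r\equiv_3 k+w)\big)$$
says that a transition of weight $w$ is enabled. Take two requirements.

- $\mathbf{AG}(\mathit{can}_{1}\wedge(r>0\to \mathit{can}_{-1}))$: a coin can always be inserted, and credit can always be spent.
- $\mathbf{AG}(\mathit{lamp}\leftrightarrow r=0)$: a lamp is lit exactly when there is no credit.

One state with two loops satisfies the first requirement, and every OCGM satisfying it has an unbounded counter. No OCGM satisfies both. To see this, insert coins until a control state repeats, and then spend them all, which lights the lamp. Going once more round the repeated cycle leads to the same final state with a positive balance.

With arbitrary integer weights, on the other hand, both formulas hold in a model with four states and counter values $0,1,2,3$. A decision procedure for OCGMs must therefore handle unbounded counters and also detect every pumping obstruction of this kind.

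### 1.1 Contribution

We determine the complexity of satisfiability over OCGMs for QATL, for one-player QATL\* (that is, CTL\* with counter constraints) and for full QATL\*. It is complete for ExpSpace, 2ExpSpace and 3ExpSpace respectively. In the worst case, smallest models have doubly, triply and quadruply exponential size.

The upper bounds follow from a general result: it is decidable whether an alternating parity automaton that can test the counter accepts some finite graph with unit weights. We replace the counter by a finite approximation with an unknown period $p$, define a satisfiability game for each $p$, and decide all these games at once.

We also give smaller upper bounds for arbitrary weights, and we show that asking for one model that works from every initial counter value is undecidable. Section 7 has a table of the results.

### 1.2 Related work

Without counters, satisfiability is ExpTime-complete for CTL [EH85] and ATL [WLWW06]. It is 2ExpTime-hard for CTL\* [VS85], and 2ExpTime-complete for ATL\* over concurrent game structures [Sch08]. Satisfiability of CTL\* with integer constraints has been studied over structures with freely chosen values [CKL13], where no finite control has to generate them. Bulling and Goranko [BG13] remark that their general models are too rich to expect decidable satisfiability. We know of no earlier treatment for one-counter models.

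The closest technique is that of Czerwiński and Lasota [CL19]. For regular separability of languages of finite words, they store a counter exactly while it is small and modulo $p$ afterwards, and they justify this by pumping. Proposition 5 extends their approximation lemma to parity games. This needs a progress condition in the style of Kesten and Pnueli [KP00].

Questions about finite objects that meet a one-counter specification can be undecidable. Löding and Repke [LR12] show this for finite-state strategies in safety games defined by one-counter automata, and [CL19] shows it for regular separability with zero tests.

Our satisfiability game adapts the tableau games of [NW96]. The lower bounds start from the backward simulation of Turing machines in [JS07, Ves14]. Bozzelli and Murano [BM17] used ATL\* to encode doubly exponential tapes in module checking, where the owners of states are given. Here the formula has to enforce the ownership itself.

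## 2 Preliminaries

**Definition 1.** A *one-counter game model* (OCGM) over a finite set $\Pi$ of players consists of

- a finite set $S$ of states, each owned by one player and labelled with a set of propositions;
- a set $R\subseteq S\times\{-1,0,1\}\times S$ of transitions.

In a *succinct* model (SOCGM), $R$ is any finite subset of $S\times\mathbb Z\times S$.

A configuration is a pair $(s,v)\in S\times\mathbb N$. A transition $(s,w,s')$ is enabled there if $v+w\ge0$, and it leads to $(s',v+w)$. The owner of $s$ chooses among the enabled transitions. Strategies may depend on the whole history of configurations.

A configuration is *live* if every configuration reachable from it has an enabled transition. We evaluate formulas only at live configurations, so plays are infinite.

In a parity game the first player wins an infinite play if the least colour seen infinitely often is even. A player who cannot move loses.

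A *two-way alternating parity automaton* has finitely many coloured states, each owned by one of two players. On an infinite word, the owner of the current state picks a transition for the current letter. The transition gives the next state and moves the head by at most one position. The word is accepted if the first player wins.

We use the following known facts.

**Proposition 2.**

1. Parity games with finitely many colours are positionally determined, also on infinite graphs [EJ91].
2. An LTL formula of size $n$ has an equivalent nondeterministic Büchi automaton (NBA) with $2^{O(n)}$ states [VW94]. An NBA with $n$ states has an equivalent deterministic parity automaton (DPA) with $2^{O(n\log n)}$ states and $O(n)$ colours [Pit07].
3. A two-way alternating parity automaton of size $N$ has an equivalent NBA with $2^{\mathrm{poly}(N)}$ states, and its emptiness is decidable in space $\mathrm{poly}(N)$ [Var98, Ser06]. In particular, if it accepts a word, it accepts one of the form $uv^\omega$ with $|uv|\le 2^{\mathrm{poly}(N)}$.

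## 3 Quantitative alternating-time temporal logic

The state formulas $\varphi$ and path formulas $\Psi$ of QATL\* are
$$\varphi::=P\mid r\bowtie a\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle\Psi,
\qquad
\Psi::=\varphi\mid\neg\Psi\mid\Psi\vee\Psi\mid\mathbf X\Psi\mid\Psi\,\mathbf U\,\Psi .$$
Here $P$ is a proposition, $C\subseteq\Pi$, $a\in\mathbb Z$, and $\bowtie$ is one of $<,\le,=,\ge,>$ or $\equiv_k$ with $k\ge1$. Numbers are written in binary.

The constraint $r\bowtie a$ holds at $(s,v)$ if $v\bowtie a$. The formula $\langle\!\langle C\rangle\!\rangle\Psi$ holds at $(s,v)$ if the players in $C$ have strategies under which every play from $(s,v)$ satisfies $\Psi$. The other operators, and the derived operators $\mathbf F$ and $\mathbf G$, have their usual meaning. We put $\mathbf E=\langle\!\langle\Pi\rangle\!\rangle$ and $\mathbf A=\langle\!\langle\emptyset\rangle\!\rangle$.

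In the fragment QATL, the path formula after a quantifier must be $\mathbf X\varphi$, $\mathbf G\varphi$ or $\varphi_1\mathbf U\varphi_2$.

The *satisfiability problem* takes $\Pi$ and a state formula $\varphi$. It asks whether some model over $\Pi$ has a live configuration $(s,0)$ satisfying $\varphi$. Models are OCGMs unless stated otherwise. Other initial counter values are treated in Section 6.

## 4 Satisfiability of QATL

We translate the formula into an automaton and then decide whether the automaton accepts a finite graph. The second step does not depend on the logic and will be reused for QATL\*.

### 4.1 From formulas to automata

A *graph* $K$ over an alphabet $\Sigma$ has states labelled by letters of $\Sigma$, an initial state $s_0$, and edges with weights in $\{-1,0,1\}$. Given $c,m\ge1$, the *class* of $v\in\mathbb N$ is $[v]=(\min(v,c),\ v\bmod m)$.

**Definition 3.** A *graph automaton* $\mathcal A$ over $\Sigma$ consists of numbers $c,m\ge1$, a finite set $Q$ of coloured states, an initial state $q_0$, and a transition function $\delta$. For a state $q$, a letter $\sigma$ and a class $\kappa$, the value $\delta(q,\sigma,\kappa)$ is a positive Boolean formula over atoms $\Diamond_wq'$ and $\Box_wq'$, where $w\in\{-1,0,1\}$ and $q'\in Q$. No atom with $w=-1$ occurs when $\kappa=[0]$.

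The acceptance game $\mathcal G(\mathcal A,K)$ is a parity game between Verifier and Falsifier that starts at $(s_0,q_0,0)$. A position $(s,q,v)$ has the colour of $q$. If $s$ has label $\sigma$, a round from this position is played as follows.

1. Verifier picks a set of atoms of $\delta(q,\sigma,[v])$ that satisfies this formula.
2. Falsifier picks an atom $\Diamond_wq'$ or $\Box_wq'$ from the set.
3. An edge $(s,w,s')$ is picked, by Verifier for a diamond and by Falsifier for a box. The next position is $(s',q',v+w)$.

The automaton *accepts* $K$ if Verifier wins.

We now build an automaton $\mathcal A_\varphi$. It is the model-checking game of [Ves14] with the model left unspecified. A letter gives the owner of a state and the propositions of $\varphi$ true there. Let $c$ exceed all constants of $\varphi$, and let $m$ be the least common multiple of its moduli. Below, $w$ ranges over the weights permitted at $\kappa$.

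For each state subformula $\psi$ we define a formula $\theta_\psi$, which depends on $\sigma$ and $\kappa$. Every automaton state $d$ introduced on the way gets a *twin* $\bar d$. Its colour is one higher, and its transition formula is the dual of that of $d$. The *dual* of a formula exchanges $\wedge$ with $\vee$, true with false, $\Diamond_w$ with $\Box_w$, and each $d$ with $\bar d$.

- For atomic $\psi$, the formula $\theta_\psi$ is the truth value determined by $\sigma$ and $\kappa$.
- We put $\theta_{\psi_1\vee\psi_2}=\theta_{\psi_1}\vee\theta_{\psi_2}$, and $\theta_{\neg\psi}$ is the dual of $\theta_\psi$.
- Let $\psi=\langle\!\langle C\rangle\!\rangle\Psi$, and view $\Psi$ as an LTL formula over its maximal state subformulas $\psi_1,\dots,\psi_k$. Take a complete DPA for it, with initial state $d_0$ and transition function $\eta$. Add its states to $Q$, with
$$\delta(d,\sigma,\kappa)=\bigvee_{Y\subseteq\{1,\dots,k\}}\Big(\bigwedge_{i\in Y}\theta_{\psi_i}\wedge\bigwedge_{i\notin Y}\theta_{\neg\psi_i}\wedge \mathrm{Next}(\eta(d,Y))\Big).$$
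Here $\mathrm{Next}(d')$ is $\bigvee_w\Diamond_wd'$ if the owner is in $C$, and $\bigwedge_w\Box_wd'$ otherwise. Put $\theta_\psi=\delta(d_0,\sigma,\kappa)$.

Finally, add a state $\mathit{live}$ of colour 0 with transition formula $\lambda=(\bigvee_w\Diamond_w\mathit{live})\wedge\bigwedge_w\Box_w\mathit{live}$, and an initial state with transition formula $\theta_\varphi\wedge\lambda$.

**Proposition 4.** Verifier wins the acceptance game of $\mathcal A_\varphi$ on an OCGM from $(s,q_0,v)$ if and only if $(s,v)$ is live and satisfies $\varphi$.

*Proof.* The first two steps of a round are equivalent to evaluating the transition formula, with Verifier resolving disjunctions and Falsifier resolving conjunctions. So we may speak of winning from a formula. Verifier wins from $\lambda$ exactly at live configurations. We show by induction that at these she wins from $\theta_\psi$ exactly when $\psi$ holds.

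Atoms and disjunctions are immediate. An infinite play eventually stays among the states of one DPA or among their twins. Dualising therefore exchanges the roles of the players, and negation follows from determinacy.

For $\langle\!\langle C\rangle\!\rangle\Psi$, Verifier loses by induction if she picks a set $Y$ other than the set of true subformulas. If she always picks that set, she wins whenever Falsifier leaves for a subformula. Otherwise the game traces a play of the model in which she makes the choices of $C$, together with the run of the DPA on it. She wins it exactly when it satisfies $\Psi$. ∎

The proof does not use finiteness of the model.

### 4.2 Approximating the counter

Call $p$ *admissible* if $p\ge c$ and $m$ divides $p$. The game $\mathcal G_p(\mathcal A,K)$ replaces the counter by a *floor* $f\in\{0,1,2\}$ and an *offset* $z$, where $|z|<p$ and $fp+z\ge0$. The offset is the displacement from the multiple of $p$ visited last. Floor 2 stands for all multiples from $2p$ upwards.

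The game starts with $f=z=0$. A round is played as in $\mathcal G(\mathcal A,K)$ at the counter value $fp+z$. A weight $w$ then updates $(f,z)$ as follows.

- If $|z+w|<p$, the new pair is $(f,z+w)$.
- If $z+w=p$, the round is a *rise*, and the new pair is $(\min(f+1,2),0)$.
- If $z+w=-p$, the round is a *fall*. From floor 1 the new pair is $(0,0)$. From floor 2, Falsifier chooses between $(1,0)$ and $(2,0)$.

An infinite play *drains* if it has infinitely many falls and finitely many rises. Verifier wins an infinite play if it drains or satisfies the parity condition. Without the first clause, Falsifier could turn a terminating countdown into an infinite play by staying on floor 2.

**Proposition 5.** Let $K$ be a finite graph.

1. If Verifier wins $\mathcal G_p(\mathcal A,K)$ for an admissible $p$, then $\mathcal A$ accepts $K$.
2. If $\mathcal A$ accepts $K$, then Verifier has a positional winning strategy in $\mathcal G_p(\mathcal A,K)$ for some admissible $p$.

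The proof is in Appendix A. The period it provides depends on $K$, which is unknown, so we must search for $K$ and $p$ together.

### 4.3 A satisfiability game

Along one path of a graph, different copies of the automaton can be on different floors. They all have the same offset, however, and they see the same rises and falls. We can therefore apply a subset construction to states and floors while keeping a single offset.

The game $\mathcal S_p(\mathcal A)$ is played by Builder and Pathfinder. A position is a pair $(Z,z)$ with $Z\subseteq Q\times\{0,1,2\}$. The initial position is $(\{(q_0,0)\},0)$, and a round has three steps.

1. Builder picks a letter $\sigma$. For every $x=(q,f)\in Z$ she also picks a set $X_x$ of atoms of $\delta(q,\sigma,[fp+z])$ that satisfies this formula.
2. Pathfinder picks some $x^*\in Z$ and an atom $\Diamond_wq^*\in X_{x^*}$.
3. The offset is updated by $w$ as in Section 4.2. A pair $x=(q,f)\in Z$ is *linked* to $(q',f')$ if both of the following hold:
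   - $\Box_wq'\in X_x$, or $x=x^*$ and $q'=q^*$;
   - $f'$ is a floor that can result from $(f,z)$ under weight $w$.

   The new set $Z$ consists of the targets of the links.

A *thread* is a sequence of linked pairs, one for each round. Builder wins an infinite play if it drains or if all its infinite threads satisfy the parity condition.

An NBA with $O(|Q|^2)$ states can read the links, rises and falls and recognise the plays that Builder loses. It checks that the play does not drain, and it guesses a thread and an odd least recurring colour on it. Determinising and complementing gives a DPA with $2^{\mathrm{poly}(|Q|)}$ states and $\mathrm{poly}(|Q|)$ colours. This DPA does not depend on $p$. From now on we regard $\mathcal S_p(\mathcal A)$ as a parity game by taking the product with it.

**Proposition 6.** Let $p$ be admissible.

1. If Verifier has a positional winning strategy in $\mathcal G_p(\mathcal A,K)$ for some finite or infinite graph $K$, then Builder wins $\mathcal S_p(\mathcal A)$.
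2. If Builder wins $\mathcal S_p(\mathcal A)$, then Verifier wins $\mathcal G_p(\mathcal A,K)$ for a graph $K$ with at most $p\cdot2^{\mathrm{poly}(|Q|)}$ states.

*Proof.* (1) Builder keeps track of a state $s$ of $K$, initially $s_0$. She plays the label of $s$ and, for each $(q,f)\in Z$, the set that Verifier picks at $(s,q,f,z)$. When Pathfinder selects a diamond, she moves $s$ along the edge with which Verifier answers it.

Every thread is then a play of $\mathcal G_p(\mathcal A,K)$ that follows Verifier's strategy. It has the same rises and falls as the play of $\mathcal S_p(\mathcal A)$. So Builder can always move, and if the play does not drain, every infinite thread satisfies the parity condition.

(2) Fix a positional winning strategy for Builder in the product game. The states of $K$ are the positions reachable under it at the start of a round, labelled with the letter she plays. Each choice of Pathfinder gives an edge, whose weight is that of the chosen diamond.

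In $\mathcal G_p(\mathcal A,K)$, Verifier maintains that her offset is the offset of the current state of $K$, and that her pair $x=(q,f)$ belongs to its set $Z$. She plays $X_x$, and she answers a diamond by the corresponding edge. If Falsifier picks $\Box_wq'$ and an edge of weight $w$, that edge comes from some choice of Pathfinder with weight $w$.

In both cases $x$ is linked to the next pair, whichever floor Falsifier chooses. The play is thus a thread of a play won by Builder, with the same rises and falls, and so Verifier wins it. ∎

### 4.4 Complexity

By Propositions 5 and 6, $\mathcal A$ accepts a finite graph exactly when Builder wins $\mathcal S_p(\mathcal A)$ for some admissible $p$. These games differ only in the range of the offset, so one two-way automaton can play all of them.

**Theorem 7.** Let $\mathcal A$ be a graph automaton, with each transition formula given by its table of satisfying sets. There is a bound $N=2^{\mathrm{poly}(|Q|)}\cdot\mathrm{poly}(|\Sigma|,c,m)$ such that one can decide in space $N$ whether $\mathcal A$ accepts a finite graph. If it does, it accepts one with at most $2^N$ states.

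*Proof.* For admissible $p$ let $u_p=a_0a_1\cdots a_p\#^\omega$, where
$$a_j=(\min(j,c),\ \min(p-j,c),\ j\bmod m).$$
An automaton of size $\mathrm{poly}(c,m)$ recognises the set of these words. We build a two-way alternating parity automaton that checks this format on one branch and plays $\mathcal S_p(\mathcal A)$ on another.

Its state holds the position of the game except for $z$. It also holds the sign of $z$ and one of the two ends $0$ and $p$, called *home*. The head is kept at distance $|z|$ from home, so an update of $z$ moves it by at most one step. Reaching the other end signals a rise or a fall, according to the sign. That end then becomes home, which resets $z$ to 0 without moving the head.

The state and the current letter determine every class $[fp+z]$ that is needed. The residue is determined because $m$ divides $p$. The number $\min(fp+z,c)$ equals $\min(|z|,c)$ if $f=0$. It equals $\min(p-|z|,c)$ if $f=1$ and $z<0$, and it equals $c$ otherwise.

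The automaton therefore accepts exactly those $u_p$ for which Builder wins. Its size is $2^{\mathrm{poly}(|Q|)}\cdot\mathrm{poly}(|\Sigma|,c,m)$. Proposition 2(3) gives the space bound and an exponential bound on the least such $p$. Propositions 6(2) and 5(1) then bound the size of the graph. ∎

The path formulas of QATL have DPAs of constant size. So $\mathcal A_\varphi$ has $O(|\varphi|)$ states, while $|\Sigma|$, $c$ and $m$ are at most exponential in the input. Its transition tables can be computed in exponential time. Theorem 7 thus gives an algorithm in exponential space. The matching lower bound is proved in Appendix B.

**Theorem 8.** Satisfiability of QATL over OCGMs is ExpSpace-complete. Hardness holds for one player and formulas whose only counter constraints are $r=0$ and $r\equiv_3k$.

## 5 Satisfiability of QATL\*

### 5.1 Adjusting the construction to QATL\*

The construction of Section 4.1 applies to QATL\* as it stands. By Proposition 2(2), the automaton now has doubly exponentially many states.

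With one player an exponential can be saved, as for CTL\* [KVW00]. Rewrite $\mathbf A\Psi$ as $\neg\mathbf E\neg\Psi$. For $\mathbf E\Psi$, use an NBA in place of the DPA and let the disjunction in $\delta$ also range over its transitions. Verifier chooses the whole play in this case, so she can choose an accepting run along with it. Proposition 4 still holds, and the automaton has exponentially many states.

### 5.2 Complexity

Theorem 7 now gives the upper bounds in the next two statements. The lower bounds are proved in Appendix B.

**Theorem 9.** Satisfiability of QATL\* over OCGMs is 2ExpSpace-complete for one player and 3ExpSpace-complete for two or more players. Hardness holds for formulas whose only counter constraints are $r=0$ and $r\equiv_3k$.

**Corollary 10.** For formulas satisfiable over OCGMs, the worst-case number of states of a smallest model is doubly exponential for QATL, triply exponential for one-player QATL\*, and quadruply exponential for QATL\*. In each case the top exponent is $n^{\Theta(1)}$, where $n$ is the input size.

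Arbitrary weights remove the difficulty, because a single transition can then pass between any two classes.

**Theorem 11.** Satisfiability over SOCGMs is ExpTime-complete for QATL, 2ExpTime-complete for one-player QATL\*, and in 3ExpTime for QATL\*.

*Proof.* Build $\mathcal A'$ like $\mathcal A_\varphi$, except that it reads the class from the label, uses only atoms of weight 0, and requires the class $[0]$ at the initial state. Its own counter stays 0. So we may take its parameters to be $c=m=1$, and $\mathcal G_1$ then coincides with $\mathcal G$.

Suppose an SOCGM satisfies $\varphi$. Then $\mathcal A'$ accepts its configuration graph, with classes added to the labels and all weights set to 0. By Propositions 2(1) and 6(1), Builder wins $\mathcal S_1(\mathcal A')$.

Conversely, if Builder wins, then $\mathcal A'$ accepts a finite graph. Assign to each state the least number in its class, and give each edge the value of its target minus the value of its source. In the resulting SOCGM each state is reached only with its assigned value, and all its transitions are enabled there. So $\varphi$ holds.

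The parity game $\mathcal S_1(\mathcal A')$ has $2^{\mathrm{poly}(|Q|+n)}$ positions and $\mathrm{poly}(|Q|)$ colours. It can therefore be solved in time $2^{\mathrm{poly}(|Q|+n)}$. For one player and no counter constraints the problem is satisfiability of CTL or CTL\*, which gives the lower bounds [EH85, VS85]. ∎

## 6 Other initial counter values

**Proposition 12.** Each of the following questions reduces in polynomial time to satisfiability for the same logic and players. Is there an OCGM with a state $s$ such that $(s,i)$ is live and satisfies $\varphi$

1. for a given $i$, written in binary?
2. for some $i$?
3. for infinitely many $i$?

*Proof.* For (1) and (2), use $\mathbf{EF}(r=i\wedge\varphi)$ and $\mathbf{EF}\varphi$. A model of $\varphi$ at $(s,i)$ becomes a model of these formulas when a chain of $i$ increments is put in front of $s$. The converse is immediate.

For (3), take a fresh proposition $b$ and the formula
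$$b\wedge\mathbf{AG}\Big(b\to\mathbf{EX}\,b\ \wedge\ \mathbf E(b\,\mathbf U\,\varphi)\ \wedge\bigwedge_{k<3}\big(r\equiv_3k\to\mathbf{AX}\,(r\equiv_3k+1)\big)\Big).$$
In any model of it, $\varphi$ holds at reachable configurations with arbitrarily large counter values. Infinitely many of these share a state.

Conversely, fix a model and a state $s$ as in (3). A two-way automaton can play the game of Proposition 4 from a marked position of its input. By Proposition 2(3), the set of suitable $i$ is therefore ultimately periodic, so it contains an infinite arithmetic progression. Add a lasso of $b$-states with weights $+1$, and an edge of weight $+1$ from the lasso to $s$ that is taken exactly at this progression. ∎

One may also want a single design that is correct whatever the initial balance is. Copies of the automaton with all offsets then run along the same path, and this suffices to encode a grid.

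**Theorem 13.** It is undecidable whether, for a given formula, there is a model with a state $s$ such that $(s,i)$ is live and satisfies the formula for every $i\in\mathbb N$. This holds for OCGMs and for SOCGMs, already for one-player QATL with only the constraints $r=0$ and $r=1$.

*Proof.* The periodic tiling problem is undecidable [GK72]. An instance is a finite set $T$ with relations $H,V\subseteq T^2$. The question is whether there are $n\ge1$ and $g:\mathbb Z_n^2\to T$ with
$$(g(x,y),g(x+1,y))\in H\quad\text{and}\quad(g(x,y),g(x,y+1))\in V\qquad\text{for all }x,y.$$

Use a proposition $b$ and one proposition for each tile, and put $\rho_t=\mathbf{EX}\,\mathbf E(\neg b\,\mathbf U\,(t\wedge r=0))$. Let $\varphi=b\wedge\mathbf{AG}(\chi_0\wedge\chi_1\wedge\chi_2\wedge\chi_3)$, where $\chi_0$ says that exactly one proposition holds and
$$\begin{aligned}
\chi_1&=(b\wedge r=0)\to\big(\mathbf{EX}(b\wedge r=0)\wedge\mathbf{EX}(\neg b\wedge r=0)\big),\\
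\chi_2&=\bigwedge_{t}\Big((t\wedge r=1)\to\bigvee_{(t,t')\in H}\mathbf{EX}(t'\wedge r=0)\Big),\\
\chi_3&=\bigwedge_{(t,t')\notin V}\neg\big(b\wedge\rho_t\wedge\mathbf{EX}(b\wedge\rho_{t'})\big).
\end{aligned}$$

Given a tiling $g$, take states $b_y$ labelled $b$ and states $e_{x,y}$ labelled $g(x,y)$, for $x,y\in\mathbb Z_n$. Each $b_y$ has transitions of weight 0 to $b_{y+1}$ and to $e_{0,y}$. Each $e_{x,y}$ has a loop of weight 0 and a transition of weight $-1$ to $e_{x+1,y}$. At $(b_y,v)$, the formula $\rho_t$ holds exactly for $t=g(v\bmod n,y)$. So every $(b_0,i)$ is live and satisfies $\varphi$.

Conversely, suppose that every $(s,i)$ in an SOCGM is live and satisfies $\varphi$. Call a state *full* if it is reachable from these configurations with every counter value. The state $s$ is full, and transitions of weight $0$ or $-1$ lead from full states to full states.

By $\chi_1$, each full $b$-state $u$ has transitions of weight 0 to a $b$-state $\mathrm{up}(u)$ and to a tile state $\mathrm{first}(u)$. By $\chi_2$, each full tile state $u$ has a transition of weight $-1$ to a state $\mathrm{right}(u)$ with an $H$-compatible tile.

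For $x,y\in\mathbb N$, let $g(x,y)$ be the tile of $\mathrm{right}^x(\mathrm{first}(\mathrm{up}^y(s)))$. Then $g$ respects $H$. The formula $\rho_{g(x,y)}$ holds at $(\mathrm{up}^y(s),x)$, so $\chi_3$ shows that $g$ respects $V$. For $x,y\ge|S|$, the function $g$ has period $|S|!$ in both coordinates, which gives a periodic tiling. ∎

## 7 Concluding remarks

The table collects the results. The last column applies to both kinds of model.

| | OCGMs | SOCGMs | All initial values |
|---|---|---|---|
| QATL | ExpSpace-complete | ExpTime-complete | undecidable |
| QATL\*, one player | 2ExpSpace-complete | 2ExpTime-complete | undecidable |
| QATL\*, two or more players | 3ExpSpace-complete | in 3ExpTime | undecidable |

Over OCGMs, satisfiability of both QATL and QATL\* is one exponential above model-checking. Succinct weights affect the two problems in opposite ways. For QATL they raise model-checking from PSpace to ExpSpace [Ves14], and they lower satisfiability from ExpSpace to ExpTime.

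Counter constraints also play a different role in the two problems. They add nothing to the complexity of model-checking [Ves14]. In satisfiability, constraints modulo 3 let the formula dictate how a unit-weight model moves its counter, and the three space lower bounds rest on this.

## Appendix A. Full proof of Proposition 5

Write $\mathcal G$ and $\mathcal G_p$ for the two games, and $S$ for the set of states of $K$.

**Part (1).** During a play of $\mathcal G$, let $jp$ be the multiple of $p$ that the counter $v$ visited last. Put $z=v-jp$ and $f=\min(j,2)$. Weights have absolute value at most 1, so $|z|<p$. Moreover $[v]=[fp+z]$, since the two numbers are either equal, or both larger than $p$ and congruent modulo $p$.

The pair $(f,z)$ changes according to the rules of $\mathcal G_p$, with Falsifier's choice at a fall dictated by $j$. Verifier can therefore copy her winning strategy from $\mathcal G_p$. A rise increases $j$, a fall decreases it, and $j\ge0$. So an infinite simulated play does not drain, and it must satisfy the parity condition.

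**Part (2).**

*A periodic strategy.* By Proposition 2(1), Verifier has a positional winning strategy in $\mathcal G$. Encode a positional strategy by the infinite word whose $v$-th letter lists $[v]$ and her choices at all positions with counter value $v$. A two-way automaton accepts exactly the codes of winning strategies: it checks the classes, follows the encoded choices and lets Falsifier make the others.

By Proposition 2(3), some winning strategy $\tau$ has an ultimately periodic code. So there are $t,d\ge1$ such that any two counter values that are at least $t$ and congruent modulo $d$ have the same class and the same choices under $\tau$.

Let $n=|S||Q|$, and choose an admissible multiple $p$ of $d\cdot n!$ with $p>\max(t,nd)$. Call $fp+z$ the *value* of a position of $\mathcal G_p$. In $\mathcal G_p$, let Verifier play as $\tau$ does at the value. This strategy is positional.

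Let $\pi$ be a play of $\mathcal G_p$ that follows this strategy and is either a finite prefix or infinite and not draining. We turn $\pi$ into a play $\pi'$ of $\mathcal G$ that follows $\tau$, by replaying its moves and repeating some cycles.

The *surplus* at a position of $\pi'$ is its counter value minus the value of the position of $\pi$ that it copies. A copied move is legal and follows $\tau$ provided that

$(*)$ the surplus is 0, or it is a non-negative multiple of $d$ and the copied position has value at least $p$.

Replaying a move changes the surplus in only two cases. A rise from floor 2 adds $p$, and a fall that stays on floor 2 subtracts $p$.

*Ramps.* The *ramp* of a rise or fall is the part of $\pi$ that leads to it from the last earlier position with offset 0. Different ramps share no move.

On the ramp of a rise, consider the first visits to the offsets $0,d,\dots,nd$. Two of them have the same pair $(s,q)$. So the ramp contains, before the rise itself, a cycle on $S\times Q$ of weight $kd$ with $1\le k\le n$. This weight divides $p$, and each extra traversal of the cycle adds $kd$ to the surplus. In the same way, the ramp of a fall contains a cycle whose extra traversals each subtract a multiple of $d$ that divides $p$.

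*Excursions.* An *excursion* is a maximal stretch of $\pi$ on floor 2, together with the ramp of the rise that enters it and the fall that leaves it, if there is one. It begins at value $p$, all its values are at least $p$, and it ends at value $p$ if it is left. It contains the ramps of all its rises and falls. Different excursions share no move.

Outside excursions we replay $\pi$ with surplus 0. Inside an excursion we make two changes.

- For each rise, let $h$ be the number of falls after it and before the next rise or the end of the excursion. This number is finite because $\pi$ does not drain. Repeat the cycle on the ramp of the rise until $hp$ has been added to the surplus.
- If the excursion is left by a fall, repeat the cycle on the ramp of that fall until the surplus is 0.

An excursion has a rise before its first fall, so the first change keeps the surplus non-negative. The surplus is always a multiple of $d$, and it is a multiple of $p$ when the last ramp begins. The second change can therefore reach 0 exactly. So $(*)$ holds throughout, and the replay continues with surplus 0 after the excursion.

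*Conclusion.* Suppose $\pi$ is finite. By $(*)$, the last positions of $\pi$ and $\pi'$ have the same class and the same choices under $\tau$. Since $\tau$ is winning, these choices are legal, and Verifier is never stuck in $\mathcal G_p$.

Suppose $\pi$ is infinite. Each of its positions is copied at least once and finitely often, so the same colours occur infinitely often in $\pi$ and $\pi'$. As $\pi'$ follows $\tau$, both satisfy the parity condition. Draining plays are won by Verifier by definition. ∎

## Appendix B. Full proofs of the lower bounds

### B.1 Alternating machines with a counter

We use alternating Turing machines with no input, a work tape of $\ell$ cells whose first and last cells are marked, and a counter. A transition may require the counter to be zero or positive. It adds $-1$, $0$ or $1$ to the counter, and it may add $-1$ only if it requires a positive counter. The machine accepts if it has a finite computation tree, starting from the blank tape and counter 0, whose leaves are all accepting.

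The next lemma restates the backward game of [JS07] and [Ves14, Appendix B].

**Lemma 14.** From a deterministic Turing machine $\mathcal T$ and an input $y$, one can construct in polynomial time such a machine $\mathcal B$ with the following property. If $\mathcal T$ uses at most $2^\ell-2$ cells on $y$, input included, then $\mathcal B$ with $\ell$ cells accepts exactly when $\mathcal T$ accepts $y$. Every accepting tree then begins with a path that raises the counter, without decrements, to at least the running time of $\mathcal T$.

*Proof.* Number the cells of $\mathcal T$ from $0$ to $2^\ell-1$, with the two outer cells unused. We may assume that $\mathcal T$ accepts with a fixed content in cell 1 and idles after halting. The content of a cell includes the control state if the head is there.

The machine $\mathcal B$ first raises its counter to a guessed value. It then maintains a claim "after $v$ steps, cell $j$ has content $e$". Here $v$ is the counter, $j$ is written in binary on the tape, and $e$ is in the finite control. The first claim is that cell 1 has the accepting content.

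If $v=0$ or $j$ is an outer cell, $\mathcal B$ checks the claim directly. Otherwise it guesses contents of the cells $j-1,j,j+1$ that produce $e$ in one step. It universally picks one of them as the new claim and decrements the counter. By induction on $v$, it accepts from a claim exactly when the claim is true. ∎

Let $n$ be polynomial in $|y|$. To obtain hardness for ExpSpace, 2ExpSpace and 3ExpSpace, it suffices to describe accepting trees of $\mathcal B$ by formulas of polynomial size for $\ell=n$, $\ell=2^n$ and $\ell=2^{2^n}$ respectively.

In all three cases the counter of the model is the counter of $\mathcal B$. The formula tests it with $r=0$. It prescribes updates through residues modulo 3, which determine the weight of a transition in an OCGM.

### B.2 QATL and $\ell=n$

Propositions describe the tape, head and control state of $\mathcal B$, and the transition by which they were reached. Let $\mathit{Step}$ say the following.

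- Every successor records exactly one transition, which is enabled at the current configuration. It carries the resulting tape, head, control state and counter residue.
- If the control state is universal, every enabled transition is recorded by some successor.

This is a polynomial-size Boolean combination of atomic formulas and formulas $\mathbf{AX}\psi$ and $\mathbf{EX}\psi$. Take
$$\mathit{Init}\wedge\mathbf A(\mathit{Step}\ \mathbf U\ \mathit{accept}),$$
where $\mathit{Init}$ describes the initial configuration.

An accepting tree, with loops of weight 0 at the leaves, is an OCGM satisfying this formula. Conversely, unfolding a model up to the accepting states yields a computation tree of $\mathcal B$. It is finitely branching and has no infinite branch, so it is finite and accepting. This completes the proof of Theorem 8.

### B.3 QATL\* with two players and $\ell=2^{2^n}$

Call the players I and II. A configuration of $\mathcal B$ is written along a path as $\ell$ *blocks*, one for each cell, and a block has $2^n$ states. These states carry the proposition $\mathit{main}$. A *main path* is a path from the initial configuration through such states.

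The propositions $x_1,\dots,x_n$ give each state an *index* below $2^n$. We write $\mathit{start}$ and $\mathit{end}$ for the indices $0$ and $2^n-1$. Along a block, two propositions $\alpha$ and $\beta$ spell two numbers of $2^n$ bits, least significant bit first. The number spelled by $\alpha$ is the *address* of the block.

Each block carries a *descriptor*, which lists

- the contents of its cell and of the existing neighbouring cells, including head and end marks;
- the control state and the scanned symbol;
- the transition by which this control state was entered, unless the configuration is the initial one.

There are polynomially many descriptors, and each has its own proposition. A descriptor $D'$ *follows* $D$ if the cell content in $D'$ results from the contents in $D$ under the transition recorded in $D'$. We write $\mathit{new}$ for "$\mathit{start}$ holds and the descriptor is that of a first cell".

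The formula is the conjunction of six conditions. The first four are plainly expressible in polynomial size.

**(1)** The initial state is main, $\mathbf{AF}\neg\mathit{main}$ holds, and no reachable state carries both $\mathit{main}$ and a further proposition $\mathit{exit}$. Every reachable main configuration satisfies
$$\langle\!\langle\mathrm{II}\rangle\!\rangle\mathbf X\,\mathit{exit}\ \wedge\ \langle\!\langle\mathrm{II}\rangle\!\rangle\mathbf X\,\neg\mathit{exit}.$$

**(2)** On main paths the index counts from 0 modulo $2^n$. Each block has one descriptor throughout, and $\beta$ spells its address plus one modulo $\ell$, which is checked with a carry proposition. The first block has address 0. A cell is marked first or last exactly when its address is $0$ or $\ell-1$ respectively.

**(3)** Two consecutive blocks, the second of which is not a first cell, agree on shared cells, control state, scanned symbol and transition. The block with the head contains the scanned symbol. The first configuration is the initial one.

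**(4)** Away from the end of a last cell, a main configuration has a main successor, and all its main successors keep the counter residue. At the end of a last cell with an accepting control state there is no main successor.

At the end of any other last cell there is a main successor. Each main successor records a transition that is enabled for the control state, the scanned symbol and the truth value of $r=0$, and it changes the residue accordingly. If the control state is universal, all enabled transitions occur.

The last two conditions compare distant states. Put
$$\begin{aligned}
\mathrm{Last}(\psi)&=\mathit{main}\ \mathbf U\ (\mathit{main}\wedge\psi\wedge\mathbf X\,\mathit{exit}),\\
\mathrm{One}(\xi)&=\mathbf X\Big((\mathit{main}\wedge\neg\xi)\ \mathbf U\ \big(\mathit{main}\wedge\xi\wedge\mathbf X((\mathit{main}\wedge\neg\xi)\ \mathbf U\ \mathit{exit})\big)\Big).
\end{aligned}$$
At a main state, $\mathrm{One}(\xi)$ says that the play leaves the main states through an exit, and that exactly one later state before the exit satisfies $\xi$. On such a play, $\mathrm{Last}(\psi)$ says that $\psi$ holds just before the exit.

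**(5)** Every reachable main configuration satisfies
$$\mathbf A\Big(\big(\mathrm{One}(\mathit{start})\wedge\textstyle\bigwedge_k(x_k\leftrightarrow\mathrm{Last}(x_k))\big)\to(\beta\leftrightarrow\mathrm{Last}(\alpha))\Big).$$
Every main configuration has an exit successor. So this says that the $\beta$-bits of a block are the $\alpha$-bits of the next block.

For the last condition, the state after the exit names an index. Put
$$\begin{aligned}
\mathrm{Match}&=\textstyle\bigwedge_k\big(x_k\leftrightarrow(\mathit{main}\ \mathbf U\ (\mathit{exit}\wedge\mathbf Xx_k))\big),\\
\mathrm{Here}(\psi)&=\neg\mathit{end}\ \mathbf U\ (\mathrm{Match}\wedge\psi),\\
\mathrm{There}(\psi)&=\mathit{main}\ \mathbf U\ \big(\mathit{main}\wedge\mathrm{Match}\wedge\psi\wedge\mathbf X((\mathit{main}\wedge\neg\mathit{start})\ \mathbf U\ \mathit{exit})\big).
\end{aligned}$$
Consider a play that begins with complete blocks followed by an exit. Exactly one state of each of these blocks satisfies Match. The formulas Here and There evaluate $\psi$ at that state of the first and of the last block respectively.

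**(6)** For each descriptor $D$, let $\mathit{bad}_D$ be the disjunction of the descriptors that do not follow $D$. Every reachable main configuration with $\mathit{start}\wedge D$ satisfies
$$\langle\!\langle\mathrm I\rangle\!\rangle\Big(\big(\mathrm{One}(\mathit{new})\wedge\mathrm{Last}(\mathit{end}\wedge\mathit{bad}_D)\big)\to\big(\mathrm{Here}(\alpha)\leftrightarrow\mathrm{There}(\neg\alpha)\big)\Big).$$
In words, if the play exits after a block of the next configuration whose descriptor does not follow $D$, then the named bit distinguishes the two addresses.

*From an accepting tree to a model.* Replace each node by its chain of blocks, owned by II. The transition that enters a configuration carries the counter update, and all other weights are 0.

Add $2^n$ sinks with loops, one for each index, and an exit state owned by I with transitions to all sinks. Give each main state a transition to the exit state and one to a sink.

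Conditions (1)–(5) hold by construction. In (6), two blocks that meet the premise have different addresses, because the computation is correct. Player I has seen both blocks and moves to the sink of a bit where they differ.

*From a model to an accepting tree.* At a live configuration not owned by II, the formula displayed in (1) would make every successor both an exit and not an exit. So II owns all reachable main configurations. Consequently, every segment of a main path followed by an exit is compatible with every strategy of I.

By (2) and (5), addresses count modulo $\ell$ along main paths. Take two blocks with equal addresses in consecutive configurations, and a play from the start of the first that exits at the end of the second. The conclusion of (6) fails on this play whatever happens after the exit. So the second descriptor must follow the first.

Together with (3) and (4), this shows by induction that main paths spell computations of $\mathcal B$ with the correct counter values. Condition (4) lets us select a computation tree among them. By $\mathbf{AF}\neg\mathit{main}$ and König's lemma this tree is finite, and by (4) its leaves are accepting.

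Additional players affect neither direction.

### B.4 QATL\* with one player and $\ell=2^n$

Let each block be a single state, whose index is its address, and let $\mathit{new}$ mean index 0. Drop $\alpha$, $\beta$ and (5), and replace the formula displayed in (1) by $\mathbf{EX}\,\mathit{exit}$. In place of (6), require at every reachable main configuration with descriptor $D$ that
$$\mathbf A\Big(\big(\mathrm{One}(\mathit{new})\wedge\textstyle\bigwedge_k(x_k\leftrightarrow\mathrm{Last}(x_k))\big)\to\neg\mathrm{Last}(\mathit{bad}_D)\Big).$$
This says directly that descriptors with equal addresses in consecutive configurations follow each other. The rest of the argument of B.3 is unchanged, which completes the proof of Theorem 9.

### B.5 The size of models

For each of the three choices of $\ell$, let $\mathcal T$ on input $1^n$ mark $2^{\ell-1}$ cells, count through all binary strings on them, and accept. For large $n$ it stays within the space allowed in Lemma 14, and it runs for at least $t=2^{2^{\ell-1}}$ steps. The corresponding formula is satisfiable and has size polynomial in $n$.

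By Lemma 14, every model contains a path of at least $t$ transitions with non-negative weights. It runs through non-accepting states in B.2, and through main states in B.3 and B.4. If a state repeated on this path, the cycle could be followed forever. That would violate the until formula of B.2 or $\mathbf{AF}\neg\mathit{main}$. So the model has at least $t$ states, which gives the lower bounds of Corollary 10. ∎
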